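\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\E}{E}

\title{Worst-case Poincar\'e and log-Sobolev constants of mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

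\begin{abstract}
Several criteria deduce a log-Sobolev inequality for a mixture from the constants of its components and from divergences between them. This work identifies the best conclusion such a criterion can reach, namely the worst constant among the images of the mixture under Markov kernels that preserve the inequalities of the components. For two absolutely continuous components on $\R^n$, this log-Sobolev constant is determined up to a universal factor, for every weight and without any moment condition on the likelihood ratio. For arbitrary mixtures of such components with constants bounded above, it is positive if and only if a Cheeger-type constant is positive. The corresponding Poincar\'e constant of two overlapping components is found exactly if their constants agree or their likelihood ratio is unbounded in both directions. Moreover, the inverse log-Sobolev constant of each individual mixture of two overlapping components is given by a Rayleigh quotient, up to an additive error that is bounded in the weight. This yields exact blow-up asymptotics, in every dimension, for two examples of Chafa\"i and Malrieu.
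\end{abstract}

\noindent\textbf{Keywords:} Poincar\'e inequality; log-Sobolev inequality; mixture; Cheeger inequality; likelihood ratio; data processing.

\section{Introduction}

Let $(\mu_\theta)_{\theta\in\Theta}$ be a measurable family of probability measures on $\R^n$ and let $\pi$ be a probability measure on $\Theta$. The objects of this work are the mixture $\mu$ and its two-component version $\mu_p$,
\[
 \mu:=\int\mu_\theta\,\pi(\mathrm{d}\theta),\qquad \mu_p:=p\,\mu_0+q\,\mu_1\quad\text{with } p\in(0,1),\ q=1-p .
\]
All components have Lebesgue densities, which are denoted by the same letters. Their supports need not be nested. Test functions are bounded and Lipschitz, and $\cE_\nu[f]:=\int|\nabla f|^2\dd\nu$.

\begin{Definition}[$\PI(\varrho)$ and $\LSI(\alpha)$]
The inequalities $\PI(\varrho)$ and $\LSI(\alpha)$ for a probability measure $\nu$ state, respectively, that for every test function $f$
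\[
 \varrho\,\Var_\nu[f]\le\cE_\nu[f]\qquad\text{and}\qquad \alpha\,\Ent_\nu[f^2]\le2\,\cE_\nu[f] .
\]
Here $\Ent_\nu[g]:=\E_\nu[g\log g]-\E_\nu[g]\log\E_\nu[g]$ and $\E_\nu$ is the mean. The largest valid constants are $\varrho(\nu)\ge0$ and $\alpha(\nu)\ge0$. For $\nu=\mu_p$ they are written $\varrho_p$ and $\alpha_p$.
\end{Definition}

Suppose that each $\mu_\theta$ satisfies $\PI(\varrho_\theta)$ or $\LSI(\alpha_\theta)$ with a positive constant. Chafa\"i and Malrieu~\cite{CM} discovered on the real line that $1/\alpha_p$ can diverge as $p\to0$ while $1/\varrho_p$ stays bounded. They left multivariate and infinite mixtures as an open problem. Schlichting~\cite{Sch} bounded both constants in every dimension by means of the divergences
\[
 \chi_0:=\int\frac{(\mu_0-\mu_1)^2}{\mu_0}\dd x,\qquad\chi_1:=\int\frac{(\mu_0-\mu_1)^2}{\mu_1}\dd x ,
\]
and his bound on $1/\alpha_p$ grows like $\log(1/p)$. Chen, Chewi and Niles-Weed~\cite{CCN} removed this growth when both divergences are finite, and they treated arbitrary mixtures under a moment bound on the pairwise $\chi^2$-divergences. For finite mixtures, overlap in total variation suffices, by Madras and Randall~\cite{MR} for the spectral gap and by Koehler and Vuong~\cite{KV} for the log-Sobolev inequality. These bounds degenerate with the smallest weight. Decomposition bounds for spectral gaps are given in~\cite{GLR,Qin}. The two-scale criteria of~\cite{Sri} are of another kind, since they use a functional inequality for~$\pi$.

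Divergences such as $\chi^2$, total variation, relative entropy and the R\'enyi divergences do not increase when one Markov kernel $K$ is applied to all components. This suggests a benchmark modelled on Blackwell's comparison of experiments~\cite{Bla}.

\begin{Definition}[Worst-case constants]
Let $\alpha_*$ be the infimum of $\alpha(\mu K)$ over all Markov kernels $K$ from $\R^n$ to some $\R^m$ such that every $\mu_\theta K$ has a density and satisfies $\LSI(\alpha_\theta)$. The constant $\varrho_*$ is defined in the same way from $\PI(\varrho_\theta)$.
\end{Definition}

The identity kernel shows that $\alpha(\mu)\ge\alpha_*$. A dimension-free criterion that uses only the weights, the constants $\alpha_\theta$ and upper bounds on such divergences applies to all these images. Hence it cannot give more than $\alpha_*$. This covers the criteria of~\cite{Sch,CCN,KV}.

The main result, Theorem~\ref{thm:LSI}, compares $\alpha_*$ with a Cheeger-type constant $\kappa$ whose definition contains no gradient. If there are $k\le\infty$ components and $\amax:=\sup_\theta\alpha_\theta<\infty$, then
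\[
 \max\Big\{\frac{\kappa}{256\,k},\ \frac{\kappa^2}{320\,\amax}\Big\}\le\alpha_*\le\kappa .
\]
Thus $\kappa>0$ is necessary and sufficient for $\alpha_*>0$. For two components $\kappa$ is explicit, and no divergence criterion can improve on the resulting bound by more than a factor $512$, for any pair and any $p$. The numerical factors are not optimized. Theorem~\ref{thm:PI} sharpens the Poincar\'e bound of~\cite{Sch} and extends it to all pairs that are not mutually singular. It gives $\varrho_*$ exactly if $\varrho_0=\varrho_1$ or if neither density is bounded by a multiple of the other.

A particular mixture can be better than the worst case. For two components that are not mutually singular, Theorem~\ref{thm:ind} therefore determines $1/\alpha_p$ itself, up to an additive error bounded in $p$. It follows that $1/\alpha_p=o(\log(1/p))$ as $p\to0$ whenever $\mu_0\ll\mu_1$.

Section~\ref{s:PI} treats the Poincar\'e inequality and Section~\ref{s:LSI} the log-Sobolev inequality. Section~\ref{s:ex} contains the examples, among them the optimal joint dependence on $p$ and on a bound for the $\chi^2$-divergences when $\alpha_0=\alpha_1$. The kernels that prove optimality are constructed in Appendix~\ref{s:app}.

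\section{Poincar\'e inequality}\label{s:PI}

In all statements about two components it is assumed that $\mu_0\neq\mu_1$ and that they overlap, that is, $\omega:=\int\min\{\mu_0,\mu_1\}\dd x>0$. For a bounded measurable function $f$ put $V_i=V_i[f]:=\Var_{\mu_i}[f]$ and $\Delta=\Delta[f]:=\E_{\mu_0}[f]-\E_{\mu_1}[f]$. Then
\begin{equation}\label{e:var}
 \Var_{\mu_s}[f]=sV_0+(1-s)V_1+s(1-s)\Delta^2\qquad\text{for } s\in(0,1).
\end{equation}
The $\chi^2$-divergences are replaced by the quantities
\[
 \omega_s:=\int_{\{\mu_s>0\}}\frac{\mu_0\mu_1}{\mu_s}\dd x\ge\omega,\qquad\Gamma(s):=\frac{1-\omega_s}{s(1-s)\,\omega_s},
\]
which are finite and continuous on $(0,1)$. The number $1-\omega_s$ is known as the Le~Cam divergence. Finally, let $r_0$ and $r_1$ be the largest constants such that
\[
 \mu_0\ge r_0\,\mu_1\qquad\text{and}\qquad\mu_1\ge r_1\,\mu_0 .
\]
Both lie in $[0,1)$.

\begin{Lemma}[Optimal mean-difference estimate]\label{lem:md}
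For $s\in(0,1)$ and bounded measurable $f$,
\begin{equation}\label{e:md}
 \Delta^2\le\Gamma(s)\,\big(sV_0+(1-s)V_1\big),
\end{equation}
with equality for $f=h_s:=(\mu_0-\mu_1)/\mu_s$.
\end{Lemma}

\begin{proof}
The function $h_s$ is bounded and has $\mu_s$-mean zero, and $\Delta[f]=\Cov_{\mu_s}[f,h_s]$. The identity $s(1-s)(\mu_0-\mu_1)^2=(\mu_0-\mu_s)(\mu_s-\mu_1)$ gives $s(1-s)\Var_{\mu_s}[h_s]=1-\omega_s$. By the Cauchy--Schwarz inequality and~\eqref{e:var},
\[
 \Delta^2\le\frac{1-\omega_s}{s(1-s)}\big(sV_0+(1-s)V_1\big)+(1-\omega_s)\Delta^2 ,
\]
with equality for $f=h_s$. This is~\eqref{e:md}.
\end{proof}

\begin{Theorem}[$\PI$ for overlapping components]\label{thm:PI}
Suppose that $\mu_i$ satisfies $\PI(\varrho_i)$ for $i=0,1$. Then for every $p\in(0,1)$
\begin{equation}\label{e:PI}
 \frac1{\varrho_p}\le\frac1{\varrho_*}\le C_p:=\inf_{0<s<1}\max\Big\{\frac{1+q\,s\,\Gamma(s)}{\varrho_0},\ \frac{1+p\,(1-s)\,\Gamma(s)}{\varrho_1}\Big\}\le\frac1{\omega_p\min\{\varrho_0,\varrho_1\}} .
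\end{equation}
If $\varrho_0=\varrho_1$ or $r_0=r_1=0$, then $1/\varrho_*=C_p$. In the first case $\varrho_*=\omega_p\varrho_0$.
\end{Theorem}

\begin{proof}
Denote the entries of the maximum by $A_0(s)$ and $A_1(s)$. By~\eqref{e:var} and~\eqref{e:md},
\begin{equation}\label{e:PI2}
 \Var_{\mu_p}[f]\le A_0(s)\,p\varrho_0V_0+A_1(s)\,q\varrho_1V_1 ,
\end{equation}
with equality for $f=h_s$. Since $p\varrho_0V_0+q\varrho_1V_1\le\cE_{\mu_p}[f]$ for test functions, $1/\varrho_p\le C_p$. Inequality~\eqref{e:md} passes to the pair $\mu_0K,\mu_1K$ with the same constant, because $\Var_{\mu_i}[Kf]\le\Var_{\mu_iK}[f]$. Hence $1/\varrho_*\le C_p$ as well. The choice $s=p$ gives the last bound, since $1+pq\,\Gamma(p)=1/\omega_p$.

For the converse, fix $\varrho>1/C_p$. The first step is to find a function $f$ with finitely many values such that
\begin{equation}\label{e:Q}
 Q[f]:=\frac{\Var_{\mu_p}[f]}{p\varrho_0V_0+q\varrho_1V_1}>\frac1\varrho .
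\end{equation}
If $A_0(s)=A_1(s)$ for some $s$, then $Q[h_s]=A_0(s)\ge C_p$, and $f$ is obtained by rounding $h_s$ down to a fine grid. As $Q\le C_p$ by~\eqref{e:PI2}, in fact $C_p=A_0(s)$. For $\varrho_0=\varrho_1$ this case occurs with $s=p$.

Otherwise $r_0=r_1=0$, and by continuity and symmetry it can be assumed that $A_0>A_1$ on $(0,1)$. As $s\to0$, the function $A_0$ stays bounded because $\omega_s\ge\omega$. Hence $A_1$ and $\Gamma$ stay bounded, so that $A_0(s)\to1/\varrho_0$ and $C_p\le1/\varrho_0$. Since $r_1=0$, there are sets $B$ with $\mu_0(B)\to0$ and $\mu_1(B)/\mu_0(B)\to0$. Along them $Q[\one_B]\to1/\varrho_0$, and~\eqref{e:Q} follows again.

The second step makes $f$ extremal for both components on a discrete path. Let $y_0<\dots<y_N$ be the values of $f$, and put
\[
 \psi_j:=\one_{\{f\ge y_j\}},\qquad d_j:=y_j-y_{j-1},\qquad c_{ij}:=\Cov_{\mu_i}[f,\psi_j]/d_j\qquad(1\le j\le N).
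\]
The $\psi_j$ have nonnegative covariances under every probability measure, and $f=y_0+\sum_jd_j\psi_j$. So $c_{ij}\ge0$, and the estimate $2b_jb_l\le b_j^2d_l/d_j+b_l^2d_j/d_l$ gives
\begin{equation}\label{e:cac}
 \Var_{\mu_i}\Big[\sum_jb_j\psi_j\Big]\le\sum_jc_{ij}b_j^2\quad\text{for all } b\in\R^N,\qquad\text{with equality for } b=d .
\end{equation}
This is a discrete form of the variance bound of Cacoullos~\cite{Cac}.

Each pair $(\varrho_0c_{0j},\varrho_1c_{1j})$ belongs to the cone $\mathcal C$ of Lemma~\ref{lem:cone}. This is trivial if $r_0=r_1=0$. If $\varrho_0=\varrho_1$, write $\mu_0=r_0\mu_1+(1-r_0)\nu$ with a probability measure $\nu$. Then
\[
 \Cov_{\mu_0}[f,\psi_j]=r_0\Cov_{\mu_1}[f,\psi_j]+(1-r_0)\Cov_\nu[f,\psi_j]+\frac{r_0}{1-r_0}\,\Delta[f]\,\Delta[\psi_j] .
\]
Both $f$ and $\psi_j$ are nondecreasing functions of $h_p$, so both mean-differences are nonnegative. Thus $c_{0j}\ge r_0c_{1j}$, and in the same way $c_{1j}\ge r_1c_{0j}$.

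Lemma~\ref{lem:cone} now provides bounded $g_j\ge0$ with $\varrho_ic_{ij}\le\E_{\mu_i}[g_j]\le\varrho_ic_{ij}+\eta$. Together with $\varphi_j:=\one_{\{f=y_j\}}$ they define paths in the sense of Appendix~\ref{s:app}. By~\eqref{e:cac} the path of $\mu_i$ satisfies $\PI(\varrho_i)$. By~\eqref{e:Q} and the equality case in~\eqref{e:cac}, the vector $(y_j)$ violates $\PI(\varrho)$ on the path of $\mu_p$ if $\eta$ is small. Lemma~\ref{lem:real} yields $\varrho_*\le\varrho$.
\end{proof}

\begin{Remark}
Let $\chi_0,\chi_1<\infty$. The covariance argument of~\cite{Sch}, on which Lemma~\ref{lem:md} is modelled, gives $\Delta^2\le\chi_iV_i$. For $f=h_s$ this shows
\[
 \Gamma(s)\le\Big(\frac s{\chi_0}+\frac{1-s}{\chi_1}\Big)^{-1} .
\]
Inserting the right-hand side into $C_p$ gives exactly the bound of~\cite[Section 2]{Sch}. Equality in the last display forces $h_s$, a strictly convex function of $\mu_1/\mu_0$, to agree almost everywhere with an affine function of $\mu_1/\mu_0$. So the inequality is strict unless the likelihood ratio takes only two values. The last bound in~\eqref{e:PI} is not new: $1-\omega_p$ is the squared maximal correlation between label and sample, and the bound is the two-component case of the gap decomposition in~\cite[Corollary 14]{Qin}, stated there for Markov chains.
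\end{Remark}

\section{Log-Sobolev inequality}\label{s:LSI}

Three standard facts are used. First, $\LSI(\alpha)$ implies $\PI(\alpha)$. Second,
\begin{equation}\label{e:dual}
 \Ent_\nu[u^2]\ge\E_\nu[u^2\log w]\qquad\text{whenever } w\ge0\text{ and }\E_\nu[w]=1 ,
\end{equation}
with the convention $0\log0=0$; see~\cite{BGL} for both. Third, by Rothaus' lemma~\cite[Lemma 9]{Rot}, for every constant $m$
\begin{equation}\label{e:rot}
 \Ent_\nu[f^2]\le\Ent_\nu[(f-m)^2]+2\E_\nu[(f-m)^2] .
\end{equation}
Let $\Lambda(x,y)=(x-y)/(\log x-\log y)$ be the logarithmic mean, and set
\[
 \ell(a):=\frac{a(1-a)}{\Lambda(a,1-a)}\quad\text{for } 0<a<1,\qquad\ell(0)=\ell(1):=0 .
\]
By Higuchi and Yoshida~\cite{HY} and Diaconis and Saloff-Coste~\cite[Theorem A.2]{DS}, $\ell(a)$ is the smallest constant such that the Bernoulli law with parameter $a$ satisfies
\begin{equation}\label{e:two}
 \Ent[u^2]\le\ell(a)\,(u_1-u_0)^2\qquad\text{for all } u:\{0,1\}\to\R .
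\end{equation}

\begin{Lemma}[The Bernoulli constant]\label{lem:ell}
The function $\ell$ is concave and symmetric about $\frac12$, with maximum $\ell(\frac12)=\frac12$. In particular, it is subadditive and $\ell(a)\ge\min\{a,1-a\}$. Moreover, for $0<a\le1$,
\[
 a\log\frac1a\le\ell(a)\le a\log\frac e{2a}\le2a\log\Big(1+\frac1{2a}\Big).
\]
\end{Lemma}

\begin{proof}
The formula $\ell(a)=\int_0^1\frac{a(1-a)}{sa+(1-s)(1-a)}\dd s$ exhibits $\ell$ as an average of harmonic means, which are concave. For $a<1$ let $r=(1-a)/a$. Then $\ell(a)/a=r\log r/(r-1)$, with the obvious limit at $r=1$. By monotonicity of $\Lambda$ and by Jensen's inequality,
\begin{align*}
 \frac{\ell(a)}a&=\log r+\frac1{\Lambda(r,1)}\ge\log r+\frac1{\Lambda(r,1+r)}=\log\frac1a ,\\
 \frac{\ell(a)}a&=1+\frac1{r-1}\int_1^r\log s\dd s\le1+\log\frac1{2a} .
\end{align*}
The last claim is $ex\le(1+x)^2$ for $x=1/(2a)$.
\end{proof}

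The next two lemmas pass from functions to level sets and back. They adapt the Orlicz norm and capacity estimates of Bobkov and G\"otze~\cite{BG} and of Barthe and Roberto~\cite{BR}.

\begin{Lemma}[Entropy from level sets]\label{lem:lev}
Let $f$ be bounded with $\mu$-median $m$. Put $F(t):=\mu(f>t)$ and $H:=\int_\R|t-m|\,\ell(F(t))\dd t<\infty$. Then
\[
 \E_\mu[(f-m)^2]\le2H\qquad\text{and}\qquad\Ent_\mu[f^2]\le8H .
\]
\end{Lemma}

\begin{proof}
Let $u=f-m$ and $G(t)=\min\{F(m+t),1-F(m+t)\}$. For almost every $t>0$ one has $\mu(|u|>t)=G(t)+G(-t)$. Since $G\le\ell(G)$, the first claim follows. The decreasing rearrangement $u^*$ of $|u|$ on $(0,1)$ satisfies $v\,u^*(v)^2\le\E_\mu[u^2]$. Hence~\eqref{e:rot} gives
\[
 \Ent_\mu[f^2]\le\int_0^1u^*(v)^2\Big(2+\log\frac1v\Big)\dd v=\int_0^\infty2t\,\Psi\big(\mu(|u|>t)\big)\dd t ,
\]
where $\Psi(a)=3a+a\log(1/a)$. The function $\Psi$ is subadditive, and $\Psi\le4\ell$ on $[0,\frac12]$ by Lemma~\ref{lem:ell}. This proves the second claim.
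\end{proof}

\begin{Lemma}[Energy near one level]\label{lem:one}
Let $\nu$ have a density and satisfy $\LSI(\alpha)$. For a test function $f$, $t\in\R$ and $d>0$, put $S=\{|f-t|<d\}$. Then
\[
 \alpha\,\ell\big(\nu(f>t)\big)\le\frac4{d^2}\int_S|\nabla f|^2\dd\nu+\frac\alpha2\,\nu(S) .
\]
The last term can be dropped if $f$ has a $\nu$-median outside $(t-d,t+d)$.
\end{Lemma}

\begin{proof}
Let $B$ be the one of the sets $\{f\le t-d\}$ and $\{f\ge t+d\}$ with the larger measure. In the first case put $A=\{f>t\}$ and $u=\min\{1,(f-t+d)_+/d\}$. In the second case put $A=\{f\le t\}$ and $u=\min\{1,(t+d-f)_+/d\}$. Then $u=1$ on $A$, $u=0$ on $B$, and $|\nabla u|\le d^{-1}|\nabla f|\one_S$ almost everywhere.

Let $a=\nu(A)$, which can be assumed positive, and $b=\min\{\nu(B),\frac12\}$. Apply~\eqref{e:dual} with $w$ equal to $1+\nu(B)/a$ on $A$, to $0$ on $B$ and to $1$ elsewhere. Concavity of the logarithm and Lemma~\ref{lem:ell} give
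\[
 \Ent_\nu[u^2]\ge a\log\Big(1+\frac ba\Big)\ge2b\,a\log\Big(1+\frac1{2a}\Big)\ge b\,\ell(a) .
\]
Thus $2b\,\alpha\,\ell(a)\le4d^{-2}\int_S|\nabla f|^2\dd\nu$. Now $\ell(a)=\ell(\nu(f>t))\le\frac12$ and $1-2b\le\nu(S)$. Under the assumption on the median, $b=\frac12$.
\end{proof}

\begin{Definition}[Cheeger-type constant]
A pair of bounded measurable functions $0\le\varphi\le1$ and $g\ge0$ on $\R^n$ is \emph{admissible} if
\[
 \E_{\mu_\theta}[g]\ge\alpha_\theta\,\ell\big(\E_{\mu_\theta}[\varphi]\big)\qquad\text{for all }\theta\in\Theta .
\]
Let $\kappa$ be the largest constant such that $\E_\mu[g]\ge\kappa\,\ell(\E_\mu[\varphi])$ for all admissible pairs.
\end{Definition}

The constant pair $(\frac12,\frac12\amax)$ shows that $\kappa\le\amax$. If $\theta\mapsto\alpha_\theta$ is measurable, integration in $\theta$ gives
\begin{equation}\label{e:simple}
 \kappa\ge\inf_\varphi\ \frac{\int\alpha_\theta\,\ell(\E_{\mu_\theta}[\varphi])\,\pi(\mathrm d\theta)}{\ell(\E_\mu[\varphi])} .
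\end{equation}
Such infima always run over $0\le\varphi\le1$ with $0<\E_\mu[\varphi]<1$. Since $\ell$ is comparable to the binary entropy, the quotient measures how much uncertainty about an event remains once the label $\theta$ is revealed.

\begin{Theorem}[$\LSI$ for arbitrary mixtures]\label{thm:LSI}
Suppose that every $\mu_\theta$ satisfies $\LSI(\alpha_\theta)$, where $0<\alpha_\theta\le\amax<\infty$. Let $k\in\mathbb N\cup\{\infty\}$ be the number of components. Then $\alpha(\mu)\ge\alpha_*$ and
\begin{equation}\label{e:LSI}
 \max\Big\{\frac\kappa{256\,k},\ \frac{\kappa^2}{320\,\amax}\Big\}\le\alpha_*\le\kappa .
\end{equation}
\end{Theorem}

\begin{proof}
If $(\varphi,g)$ is admissible for the family $(\mu_\theta K)$, then $(K\varphi,Kg)$ is admissible for $(\mu_\theta)$ and has the same means. So $\kappa$ does not decrease under kernels, and it suffices to prove the lower bounds for $\alpha(\mu)$. Assume $\kappa>0$. Fix a test function $f$, and let $m$, $F$ and $H$ be as in Lemma~\ref{lem:lev}.

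\emph{The quadratic bound.} Put $\eps=\kappa/(4\amax)\le\frac14$. For $t\ne m$ and $d=\eps|t-m|$, Lemma~\ref{lem:one} shows that
\[
 \varphi=\one_{\{f>t\}},\qquad g=\Big(\frac4{d^2}|\nabla f|^2+\frac{\amax}2\Big)\one_{\{|f-t|<d\}}
\]
is admissible. Multiply the inequality $\kappa\,\ell(F(t))\le\E_\mu[g]$ by $|t-m|$ and integrate over $t$. For fixed $x$ and $v=|f(x)-m|$, the condition $|f(x)-t|<\eps|t-m|$ means that $t-m$ has the sign of $f(x)-m$ and that $v/(1+\eps)<|t-m|<v/(1-\eps)$. Fubini's theorem and $\log\frac{1+\eps}{1-\eps}\le\frac{2\eps}{1-\eps^2}$ yield
\[
 \kappa H\le\frac8{\eps(1-\eps^2)}\,\cE_\mu[f]+\frac{\amax\,\eps}{(1-\eps^2)^2}\,\E_\mu[(f-m)^2]\le\frac{512\,\amax}{15\,\kappa}\,\cE_\mu[f]+\frac{128}{225}\,\kappa H ,
\]
where the last step uses Lemma~\ref{lem:lev}. Hence $H\le80\,\amax\kappa^{-2}\cE_\mu[f]$. Since $\Ent_\mu[f^2]\le8H$, it follows that $\alpha(\mu)\ge\kappa^2/(320\,\amax)$.

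\emph{The linear bound.} Let $k<\infty$. Choose a median of $f$ under each component, and let $\delta(t)$ be the distance from $t$ to the set of these medians. A weight of this type appears in the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan~\cite{KLLOT}. If $\delta(t)>0$, the second part of Lemma~\ref{lem:one} applies to all components with $d=\delta(t)/2$. Therefore
\[
 \kappa\,\delta(t)\,\ell(F(t))\le\frac{16}{\delta(t)}\int_{\{|f-t|<\delta(t)/2\}}|\nabla f|^2\dd\mu .
\]
Suppose that $r:=|y-t|<\delta(t)/2$. As $\delta$ is $1$-Lipschitz, $r<\delta(y)$ and $\delta(t)\ge\max\{2r,\delta(y)-r\}$. So for every $y\in\R$
\[
 \int_{\{t:\,|y-t|<\delta(t)/2\}}\frac{\mathrm dt}{\delta(t)}\le2\int_0^1\frac{\mathrm dr}{\max\{2r,1-r\}}=\log\frac{27}4<2 ,
\]
and consequently $\kappa\int\delta\,\ell(F)\dd t\le32\,\cE_\mu[f]$.

For $z>0$, the set $J=\{t:\ell(F(t))>z\}$ is empty or a bounded interval whose closure contains $m$. The set $\{\delta\le r\}$ has length at most $2kr$, so
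\[
 \int_J\delta\dd t\ge\int_0^\infty(|J|-2kr)_+\dd r=\frac{|J|^2}{4k}\ge\frac1{2k}\int_J|t-m|\dd t .
\]
Integration over $z$ gives $\int\delta\,\ell(F)\dd t\ge H/(2k)$. Thus $\Ent_\mu[f^2]\le8H\le512\,k\,\kappa^{-1}\cE_\mu[f]$.

\emph{The upper bound.} Let $\alpha>\kappa$, and choose an admissible pair with $\E_\mu[g]<\alpha\,\ell(\E_\mu[\varphi])$. Consider the two-point paths given by $\varphi_0=1-\varphi$, $\varphi_1=\varphi$ and $g_1=g/2$. By the optimality of~\eqref{e:two}, the path of a measure $\nu$ satisfies $\LSI(c)$ exactly when $\E_\nu[g]\ge c\,\ell(\E_\nu[\varphi])$. So the path of each $\mu_\theta$ satisfies $\LSI(\alpha_\theta)$, while the path of $\mu$ violates $\LSI(\alpha)$. Lemma~\ref{lem:real} gives $\alpha_*\le\alpha$.
\end{proof}

For the rest of this section there are two components, $\mu_i$ satisfies $\LSI(\alpha_i)$, and $\amin:=\min\{\alpha_0,\alpha_1\}$.

\begin{Corollary}[Two components]\label{cor:two}
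For every $p\in(0,1)$ one has $\alpha_p\ge\alpha_*$ and $\kappa/512\le\alpha_*\le\kappa$. With $a=\E_{\mu_0}[\varphi]$ and $b=\E_{\mu_1}[\varphi]$,
\[
 \kappa=\inf_\varphi\frac{p\max\{\alpha_0\ell(a),\,r_0\alpha_1\ell(b)\}+q\max\{\alpha_1\ell(b),\,r_1\alpha_0\ell(a)\}}{\ell(pa+qb)} .
\]
If $\alpha_0=\alpha_1$ or $r_0=r_1=0$, this reduces to
\begin{equation}\label{e:kappa2}
 \kappa=\inf_\varphi\frac{p\,\alpha_0\,\ell(a)+q\,\alpha_1\,\ell(b)}{\ell(pa+qb)} ,
\end{equation}
and it suffices to use the likelihood ratio tests $\varphi=\one_{\{\mu_0>t\mu_p\}}+c\,\one_{\{\mu_0=t\mu_p\}}$ with $t\ge0$, $c\in[0,1]$.
\end{Corollary}

\begin{proof}
The two maxima are the coordinates of the smallest point of the cone $\mathcal C$ that dominates $(\alpha_0\ell(a),\alpha_1\ell(b))$. So the first formula follows from Lemma~\ref{lem:cone}. The decomposition $\mu_0=r_0\mu_1+(1-r_0)\nu$ and the concavity of $\ell$ give $\ell(a)\ge r_0\ell(b)$, and likewise $\ell(b)\ge r_1\ell(a)$. This proves~\eqref{e:kappa2}. For fixed $pa+qb$ the numerator in~\eqref{e:kappa2} is concave in $a$, hence minimal at an extreme value of $a$. By the Neyman--Pearson lemma the extreme values are attained when $\varphi$ or $1-\varphi$ is a likelihood ratio test. The quotient is invariant under $\varphi\mapsto1-\varphi$.
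\end{proof}

The constant of an individual mixture also depends on the geometry of its components. The next theorem shows that this dependence is captured by the Rayleigh quotient
\[
 D_p:=\sup_f\frac{\iint(f(x)-f(y))^2\,\mu_0(\mathrm dx)\,\mu_1(\mathrm dy)}{\cE_{\mu_p}[f]}=\sup_f\frac{V_0+V_1+\Delta^2}{\cE_{\mu_p}[f]} ,
\]
which is finite by Theorem~\ref{thm:PI}. The upper bound is the entropy splitting of~\cite{CM,MS,Sch}. The new part is the matching lower bound.

\begin{Theorem}[$\LSI$ constant of an individual mixture]\label{thm:ind}
For overlapping components and every $p\in(0,1)$,
\begin{equation}\label{e:ind}
 -\frac{4+\log R}{\amin}\le\frac2{\alpha_p}-\ell(p)\,D_p\le\frac2{\amin},\qquad\text{where } R:=\max\Big\{1,\frac{\amin}{\varrho_p}\Big\}\le\frac1\omega .
\end{equation}
\end{Theorem}

\begin{proof}
The bound on $R$ is contained in~\eqref{e:PI}. The entropy decomposes as
\begin{equation}\label{e:split}
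 \Ent_{\mu_p}[f^2]=p\Ent_{\mu_0}[f^2]+q\Ent_{\mu_1}[f^2]+\Phi\big(p\E_{\mu_0}[f^2],\,q\E_{\mu_1}[f^2]\big),
\end{equation}
where $\Phi(x,y):=x\log\frac x{p(x+y)}+y\log\frac y{q(x+y)}$. By~\eqref{e:two} and the triangle inequality in $L^2(\mu_0\otimes\mu_1)$, the last term is at most $\ell(p)(V_0+V_1+\Delta^2)$. This gives the upper bound.

For the lower bound assume $p\le\frac12$, by symmetry, and fix $f$ with $\cE_{\mu_p}[f]=1$. If $p=\frac12$, then $2/\alpha_p\ge2\Var_{\mu_p}[f]\ge\frac12(V_0+V_1+\Delta^2)$, as required. Let $p<\frac12$, and put
\[
 \sigma=\log\frac qp,\qquad\xi=pV_0,\qquad\zeta=qV_1,\qquad\text{so that }\xi+\zeta\le\frac1{\amin} .
\]
After adding a constant to $f$, one has $\E_{\mu_0}[f]=q\Delta/(q-p)$ and $\E_{\mu_1}[f]=p\Delta/(q-p)$. Set
\[
 x=\frac{pq^2\Delta^2}{(q-p)^2}+\xi,\qquad y=\frac{qp^2\Delta^2}{(q-p)^2} .
\]
Then $2/\alpha_p\ge\Phi(x,y+\zeta)$ by~\eqref{e:split}, and $\sigma(x-y)=\ell(p)\Delta^2+\sigma\xi$. Positivity of relative entropy shows that for all $z\ge0$
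\begin{equation}\label{e:lin}
 \Phi(x,z)-\sigma(x-z)=x\log\frac x{q(x+z)}+z\log\frac z{p(x+z)}\ge0 .
\end{equation}
If $p\ge\frac14$, this gives $\Phi(x,y+\zeta)\ge\sigma(x-y)-\zeta\log3$. If $p<\frac14$, then $q/(q-p)^2\le3$, so that $x\le3\Var_{\mu_p}[f]\le3R/\amin$. Since $\partial_z\Phi(x,z)\ge-\log(1+x/z)$,
\[
 \Phi(x,y)-\Phi(x,y+\zeta)\le\int_0^{1/\amin}\log\Big(1+\frac xz\Big)\dd z\le\frac1{\amin}\int_0^1\log\frac{4R}v\dd v=\frac{1+\log(4R)}{\amin} ,
\]
and~\eqref{e:lin} is applied with $z=y$. In both cases
\[
 \frac2{\alpha_p}\ge\ell(p)\Delta^2+\sigma\xi-\frac{1+\log(4R)}{\amin} .
\]
Finally, $\ell(p)V_0-\sigma\xi=p\,\xi/\Lambda(p,q)\le\xi$ and $\ell(p)V_1\le\frac12V_1\le\zeta$. Hence
\[
 \frac2{\alpha_p}\ge\ell(p)\,(V_0+V_1+\Delta^2)-\frac{2+\log(4R)}{\amin} .
\]
Taking the supremum over $f$ completes the proof.
\end{proof}

\begin{Remark}
Since $\varrho_p\ge\alpha_p$, Theorem~\ref{thm:ind} gives $2/\alpha_p\sim\ell(p)D_p$ along every sequence of such mixtures with $\alpha_p/\amin\to0$. For a fixed pair, $pD_p$ is nondecreasing in $p$, because $\cE_{\mu_p}/p=\cE_{\mu_0}+\frac qp\cE_{\mu_1}$. As $\ell(p)\sim p\log(1/p)$, the following limit always exists:
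\begin{equation}\label{e:limit}
 \lim_{p\to0}\frac1{\alpha_p\log(1/p)}=\frac12\lim_{p\to0}pD_p .
\end{equation}
\end{Remark}

\begin{Corollary}[Explicit bound]\label{cor:exp}
For $p\le\frac12$,
\begin{equation}\label{e:exp}
 \frac1{\alpha_p}\le\frac1{\alpha_*}\le\frac3{2\amin}+\frac q{\alpha_0\,\Lambda(p,q)\,I_p},\qquad I_p:=-\log\int\exp\Big(-\frac{2q\alpha_1}{p\alpha_0}\,\frac{\mu_1}{\mu_0}\Big)\dd\mu_0 .
\end{equation}
In particular, if $\mu_0\ll\mu_1$, then $1/\alpha_p=o(\log(1/p))$ as $p\to0$.
\end{Corollary}

\begin{proof}
Let $u=f-\E_{\mu_1}[f]$ and $c=2q\alpha_1/(p\alpha_0)$. Inequality~\eqref{e:dual} with $w=\exp(I_p-c\,\mu_1/\mu_0)$ gives
\[
 I_p\,(V_0+\Delta^2)=I_p\E_{\mu_0}[u^2]\le\Ent_{\mu_0}[u^2]+c\,V_1\le\frac2{p\alpha_0}\,\cE_{\mu_p}[f] .
\]
Therefore $D_p\le2/(p\alpha_0I_p)+1/(q\alpha_1)$. The bound for $1/\alpha_p$ follows from~\eqref{e:ind} and $p\le\Lambda(p,q)$. It extends to $\alpha_*$, because $I_p$ does not decrease under kernels, by the data processing inequality for the convex function $t\mapsto e^{-ct}$. As $p\to0$, one has $I_p\to-\log\mu_0(\mu_1=0)$, which is infinite if $\mu_0\ll\mu_1$.
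\end{proof}

\begin{Corollary}[Rate of blow-up]\label{cor:rate}
Let $\alpha_0=\alpha_1=1$ and $\mu_0\ll\mu_1$. Put $L=\log(1/p)$ and $\tau(t):=-\log\mu_0(\mu_0>e^t\mu_1)\in[0,\infty]$. Then, as $p\to0$,
\[
 \frac L{2\,\tau(L+\log L)+3}\le\frac1{\alpha_*}\le3+\frac{(1+o(1))\,L}{\tau(L-\log L)} .
\]
\end{Corollary}

\begin{proof}
Splitting the integral in~\eqref{e:exp} according to whether $\mu_0>e^{L-\log L}\mu_1$ gives $e^{-I_p}\le e^{-\tau(L-\log L)}+e^{-L}$. The upper bound follows, since $\tau(t)\to\infty$ and $q/\Lambda(p,q)\sim L$.

For the lower bound let $\tau=\tau(L+\log L)$ be finite. Use the indicator of $\{p\mu_0>L\mu_1\}$ in~\eqref{e:kappa2}, for which $a=e^{-\tau}$ and $b\le pa/L$. If $p\le\frac14$, Lemma~\ref{lem:ell} gives
\[
 \ell(pa+qb)\ge paL,\qquad\ell(a)\le a(1+\tau),\qquad\ell(b)\le\frac{pa}L\,(1+\log L+L+\tau)\le pa\,(2+\tau).
\]
Hence $\alpha_*\le\kappa\le(2\tau+3)/L$.
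\end{proof}

\section{Examples}\label{s:ex}

Throughout this section $L=\log(1/p)$. The log-Sobolev inequalities for the explicit components below follow from the Bakry--\'Emery criterion and the Holley--Stroock perturbation principle; see~\cite[Appendix]{Sch}.

\subsection{Mixture of two measures with bounded $\chi^2$-divergence}

Let $\alpha_0=\alpha_1=1$, $p\le\frac12$ and $\chi\ge1$. If $\chi_0,\chi_1\le\chi$, the known bounds on $1/\alpha_p$ are of order $L(1+p\chi)$ in~\cite{Sch} and $\chi\log(1+\chi)$ in~\cite{CCN}. The correct order, up to universal factors, is
\begin{equation}\label{e:chi}
 \sup_{\chi_0,\chi_1\le\chi}\frac1{\alpha_p}\asymp1+\frac L{\log(1+y)},\qquad y:=\frac{\log X}{pX},\qquad X:=1+\chi .
\end{equation}
The upper bound needs only $\chi_1\le\chi$. For large $\chi$, the right-hand side is of order $\chi/\log\chi$ at $p=\frac12$, of order $\log\chi/\log\log\chi$ at $p=1/\chi$, and bounded for $p\le\chi^{-2}$.

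For the upper bound, consider a function $\varphi$ in~\eqref{e:kappa2}. After replacing it by $1-\varphi$ if necessary, $b\le\frac12$. The Cauchy--Schwarz inequality gives $b\ge a^2/X$, so $\ell(b)\ge pa^2y$ and
\[
 p\,\ell(a)+\ell(b)\ge pa\Big(\log\frac1a+ay\Big)\ge pa\log\Big(\frac1a+y\Big)\ge pa\log(1+y) .
\]
The inequality between the outer terms is trivial for $a=0$. Subadditivity and Lemma~\ref{lem:ell} also give $\ell(pa+qb)\le p\,\ell(a)+3paL+\ell(b)$. As $q\ge\frac12$, it follows that $1/\kappa\le2+6L/\log(1+y)$, and Corollary~\ref{cor:two} applies.

For the lower bound, apply Lemma~\ref{lem:real} to two Bernoulli laws with parameters $a$ and $b$, as in the proofs of Theorem~\ref{thm:LSI} and Corollary~\ref{cor:two}. This produces pairs on $\R$ that satisfy $\LSI(1)$, with
\[
 \chi_0\le\frac{(a-b)^2}{a(1-a)},\qquad\chi_1\le\frac{(a-b)^2}{b(1-b)},\qquad\alpha_p\le\frac{p\,\ell(a)+q\,\ell(b)}{\ell(pa+qb)}+\eta
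\]
for any $\eta>0$. Taking $a$ close to $b$ makes the last quotient close to $1$. If $y\le2$, take $b=1-a=1/X$. Both divergences are at most $a/b=\chi$, and the quotient is at most $\ell(1/X)/\ell(p)\le2y/L\le4\log(1+y)/L$. If $y>2$, take $a=1/y$ and $b=a^2/\chi\le2a^2/X$. Then $\chi_0\le1$ and $\chi_1\le\chi$, and
\[
 \ell(a)\le2a\log y,\qquad\ell(b)\le\frac{2a^2}X(\log X+2\log y)\le9pa\log y,\qquad\ell(pa+qb)\ge paL .
\]
So the quotient is at most $11\log y/L$. This proves~\eqref{e:chi}.

\subsection{Mixture of a Gaussian and a uniform measure}

Let $\mu_0$ be the standard Gaussian on $\R^n$, and let $\mu_1$ be uniform on the centered ball $B_r$. For $n=1$, a lower bound of order $L$ on $1/\alpha_p$ is given in~\cite[Section 4.5.4]{CM}. For the unit ball, \cite{Sch} proves an upper bound of this order and suggests that it is optimal for $n>1$ too. In fact, for all $n$ and $r$,
\begin{equation}\label{e:ball}
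 \lim_{p\to0}\alpha_p\log\frac1p=2\lambda_r,\qquad\lambda_r:=\inf\Big\{\frac{\cE_{\mu_0}[u]}{\E_{\mu_0}[u^2]}:\ 0\ne u\in H^1(\mu_0),\ u=0\text{ on } B_r\Big\} .
\end{equation}
By~\eqref{e:limit} it suffices to show that $pD_p\to1/\lambda_r$. Test functions vanishing on $B_r$ are dense in the class defining $\lambda_r$, so $pD_p\ge1/\lambda_r$. Conversely, choose $f_p$ with
\[
 \E_{\mu_1}[f_p]=0,\qquad\cE_{\mu_0}[f_p]+\frac qp\,\cE_{\mu_1}[f_p]=1,\qquad\E_{\mu_0}[f_p^2]+\E_{\mu_1}[f_p^2]=pD_p-o(1) .
\]
The Poincar\'e inequality for $\mu_1$ gives $\E_{\mu_1}[f_p^2]\to0$. The family is bounded in $H^1(\mu_0)$, which embeds compactly into $L^2(\mu_0)$. A limit point $u$ vanishes on $B_r$ and has $\cE_{\mu_0}[u]\le1$. Hence $\lim pD_p=\E_{\mu_0}[u^2]\le1/\lambda_r$, which proves~\eqref{e:ball}.

For $r=\sqrt n$, the function $|x|^2-n$ is a positive Dirichlet eigenfunction of the Ornstein--Uhlenbeck operator outside the ball, with eigenvalue $2$. In this case $1/\alpha_p\sim\frac14\log(1/p)$ in every dimension.

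\subsection{Mixture of a Gaussian and a measure with lighter tails}

Let $\mu_0$ be the standard Gaussian and let $\mu_1$ be proportional to $\exp(-|x|^\beta)$, where $\beta>2$. This is the multivariate form of the ``surprising blow up'' in~\cite[Section 4.5.5]{CM}, where $1/\alpha_p$ is bounded from below for $n=1$. The upper bound of~\cite{Sch} is of order $L$, and~\cite{CCN} does not apply since $\chi_1=\infty$. For every fixed $n$,
\begin{equation}\label{e:beta}
 \frac1{\alpha_p}\sim2\,\Big(\log\frac1p\Big)^{1-2/\beta}\qquad\text{as } p\to0 .
\end{equation}
Fix $\eps\in(0,1)$. On the ball of radius $(1-\eps)L^{1/\beta}$ one has $\mu_1/(p\mu_0)\ge e^{cL}$ for some $c>0$ and all small $p$. The Gaussian tail estimate then gives $I_p\ge(\frac12-o(1))(1-\eps)^2L^{2/\beta}$. Corollary~\ref{cor:exp} with $\alpha_0=1$ yields the upper bound in~\eqref{e:beta}.

For the lower bound let $r=(1+\eps)L^{1/\beta}$ and $f(x)=e^{x_1^2/4}\phi(x_1-r)$, where $\phi\ne0$ is a fixed smooth function supported in $(0,1)$. On $A=\{x_1\ge r\}$ one has $\mu_1\le o(1)\,p\mu_0$ uniformly. Hence $\mu_p(A)\le p$ for small $p$, and
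\[
 \cE_{\mu_p}[f]\sim p\,\cE_{\mu_0}[f]\sim\frac{p\,r^2}4\,\E_{\mu_0}[f^2] .
\]
Inequality~\eqref{e:dual} with $w=\one_A/\mu_p(A)$ gives $\Ent_{\mu_p}[f^2]\ge pL\E_{\mu_0}[f^2]$. So $1/\alpha_p\ge(2-o(1))L/r^2$, and~\eqref{e:beta} follows as $\eps\to0$. In particular, the coefficient of the last term in~\eqref{e:exp} cannot be lowered.

\subsection{Mixture of a chain of uniform measures}

Both lower bounds in~\eqref{e:LSI} are of optimal order. Let $\mu_j$ be uniform on $[j-1,j+1]$ for $j=1,\dots,k$, with equal weights. These measures share a constant $\amax$ that does not depend on $k$. For $0\le\varphi\le1$, the means $a_j=\E_{\mu_j}[\varphi]$ satisfy $|a_{j+1}-a_j|\le\frac12$. If they all lie on one side of $\frac12$, then $\ell(a_j)\ge\ell(\E_\mu[\varphi])$ for some $j$. Otherwise some $a_j$ lies in $[\frac14,\frac34]$, and $\ell(a_j)\ge\frac14\ge\frac12\ell(\E_\mu[\varphi])$. So $\kappa\ge\amax/(2k)$ by~\eqref{e:simple}, and both lower bounds are at least a constant times $k^{-2}$. On the other hand, a test function equal to $x$ on the support gives $\alpha(\mu)\le\varrho(\mu)\le12/(k^2+3)$.

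\appendix
\section{Realization of discrete paths on the line}\label{s:app}

Both lemmas concern probability measures on an arbitrary measurable space.

\begin{Lemma}[Attainable pairs of means]\label{lem:cone}
Let $\mathcal C:=\{(x_0,x_1)\in[0,\infty)^2:\ x_0\ge r_0x_1,\ x_1\ge r_1x_0\}$. For every bounded $g\ge0$, the pair $(\E_{\mu_0}[g],\E_{\mu_1}[g])$ lies in $\mathcal C$. Conversely, for $(x_0,x_1)\in\mathcal C$ and $\eta>0$ there is a bounded $g\ge0$ with $x_i\le\E_{\mu_i}[g]\le x_i+\eta$ for $i=0,1$.
\end{Lemma}

\begin{proof}
The first claim is immediate. The cone is generated by $(r_0,1)$ and $(1,r_1)$. By the maximality of $r_0$ and $r_1$, these vectors are limits of the pairs of means of functions $\one_B/\mu_1(B)$ and $\one_B/\mu_0(B)$, respectively. Hence the pairs of means are dense in $\mathcal C$. Adding a small constant to $g$ gives approximation from above.
\end{proof}

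Let $\varphi_0,\dots,\varphi_N\ge0$ be measurable functions with sum $1$, and let $g_1,\dots,g_N\ge0$ be bounded and measurable. The \emph{path} of a probability measure $\nu$ is the set $\{0,\dots,N\}$ with the probability weights $\E_\nu[\varphi_j]$ and the energy $\sum_j\E_\nu[g_j]\,(u_j-u_{j-1})^2$. The inequalities $\PI$ and $\LSI$ for the path are defined with this energy in place of $\cE_\nu$.

\begin{Lemma}[Realization]\label{lem:real}
Suppose that the path of every $\mu_\theta$ satisfies $\PI(c_\theta)$, where $c_\theta>0$ and $\sup_\theta c_\theta<\infty$, and that the path of $\mu$ violates $\PI(c)$. Then there is a Markov kernel $K$ into $\R$ such that every $\mu_\theta K$ has a density and satisfies $\PI(c_\theta)$, while $\mu K$ violates $\PI(c)$. The same holds with $\LSI$ in place of $\PI$.
\end{Lemma}

\begin{proof}
Write $T[U]$ for $\Var[U]$ in the first case and for $\frac12\Ent[U^2]$ in the second. The following continuity property is used. If two random variables $U,U'$ take values in a common interval of a fixed length, then $T[U]-T[U']\to0$ as $\E|U-U'|\to0$, uniformly in the variables and in the position of the interval. This is clear for the variance. For the entropy it follows from uniform continuity as long as the interval stays in a bounded set. When the interval moves to infinity, $\frac12\Ent[U^2]-\Var[U]\to0$ uniformly, by Taylor's formula.

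Fix a vector $u$ that violates the inequality on the path of $\mu$. Choose $\eta>0$ so small that it still does so when each $g_j$ is replaced by $g_j+\eta$. For small $\eps>0$ let $J_i=[i\eps,(i+1)\eps]$, $0\le i\le2N$. Let $K(x,\cdot)$ be uniform on each of these intervals, with
\[
 K(x,J_{2j-1})=\eps^2\,(g_j(x)+\eta),\qquad K(x,J_{2j})=\eps+z(x)\,\varphi_j(x) .
\]
Here $z(x)=1-O(\eps)$ is chosen so that the total mass is $1$.

Fix $\theta$ and put $G_j=\E_{\mu_\theta}[g_j]$. The density of $\mu_\theta K$ equals $\eps(G_j+\eta)$ on $J_{2j-1}$ and is at least $1$ on $J_{2j}$. A test function of zero energy is constant on the support, so by homogeneity let $\cE_{\mu_\theta K}[f]=1$. By the Cauchy--Schwarz inequality, the oscillation of $f$ is at most $\sqrt\eps$ on each even interval and at most $\eta^{-1/2}$ on each odd one. For the same reason, the increments $b_j$ of $f$ across $J_{2j-1}$ satisfy
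\[
 \sum_j(G_j+\eta)\,b_j^2\le1 .
\]
Put $v_j=f(0)+b_1+\dots+b_j$. Then $|f-v_j|\le(N+1)\sqrt\eps$ on $J_{2j}$, and this interval has mass $\E_{\mu_\theta}[\varphi_j]+O(\eps)$. So the law of $f$ under $\mu_\theta K$ and the law of $v$ on the path of $\mu_\theta$ can be coupled at mean distance $O(\sqrt\eps)$, within an interval of bounded length. With $M=\max_j\sup g_j$, the continuity property gives
\[
 T[f]\le T[v]+o(1)\le\frac1{c_\theta}\sum_jG_jb_j^2+o(1)\le\frac1{c_\theta}\,\frac M{M+\eta}+o(1)
\]
as $\eps\to0$, uniformly in $f$ and $\theta$. Since $\sup_\theta c_\theta<\infty$, the right-hand side is at most $1/c_\theta$ for all $\theta$ once $\eps$ is small.

Finally, let $f$ equal $u_j$ on $J_{2j}$ and be affine on the odd intervals. Its energy under $\mu K$ is exactly $\sum_j(\E_\mu[g_j]+\eta)(u_j-u_{j-1})^2$, and $T[f]\to T[u]$ as $\eps\to0$. Hence $\mu K$ violates the inequality with constant $c$ for small $\eps$.
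\end{proof}

\begin{thebibliography}{99}
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BR} F. Barthe, C. Roberto. Sobolev inequalities for probability measures on the real line. \emph{Studia Math.} 159 (2003), 481--497.
\bibitem{Bla} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24 (1953), 265--272.
\bibitem{BG} S. G. Bobkov, F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999), 1--28.
\bibitem{Cac} T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Ann. Probab.} 10 (1982), 799--809.
\bibitem{CM} D. Chafa\"i, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 72--96.
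\bibitem{CCN} H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281 (2021), 109236.
\bibitem{DS} P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6 (1996), 695--750.
\bibitem{GLR} R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.
\bibitem{HY} Y. Higuchi, N. Yoshida. Analytic conditions and phase transition for Ising models. Lecture notes (in Japanese), 1995.
\bibitem{KV} F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. arXiv:2310.01762, 2023.
\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. \emph{Proc. STOC} 2013, 11--20.
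\bibitem{MR} N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12 (2002), 581--606.
\bibitem{MS} G. Menz, A. Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42 (2014), 1809--1884.
\bibitem{Qin} Q. Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.
\bibitem{Rot} O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 64 (1985), 296--313.
\bibitem{Sch} A. Schlichting. Poincar\'e and log-Sobolev inequalities for mixtures. \emph{Entropy} 21 (2019), 89. arXiv:1812.06464.
\bibitem{Sri} V. Srinivasan. Two-scale criteria for Poincar\'e and log-Sobolev inequalities with applications to Markov chain Monte Carlo. arXiv:2509.15410, 2025.
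\end{thebibliography}

\end{document}
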